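# Square-Root Upper and Lower Bounds for Online Covering with Submodular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing a monotone submodular function under online covering constraints is a basic non-linear covering problem. The primal-dual algorithms of [16, 18] are $O(\frac{\log d}{1-\kappa})$-competitive, where $d$ is the row sparsity and $\kappa$ is the curvature. This bound is void for $\kappa=1$, the typical case for coverage and matroid rank functions. We determine what randomized algorithms with unlimited computation can achieve when $d$ is large enough.

For $m$ set-cover constraints, we give an integral $O(\sqrt{m\log d})$-competitive algorithm for every monotone submodular cost. If $d\ge\min\{m^2,(1-\kappa)^{-4}\}$, the optimal ratio of fractional algorithms, which pay the multilinear extension, is
$$\Theta\Big(\min\Big\{m,\ \sqrt{m\log d},\ \frac{\log d}{1-\kappa}\Big\}\Big).$$
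For $\kappa=1$, the lower bound holds for the rank function of a matroid known in advance. For general covering constraints on $n$ resources, with no bound on the number of constraints, the optimal ratio is $\sqrt n$ up to logarithmic factors.

**Keywords and phrases** online algorithms, covering, submodular minimization, multilinear extension, curvature, matroids

## 1 Introduction

Online covering is well understood for linear costs. The primal-dual method maintains an $O(\log d)$-competitive fractional solution, however many constraints arrive [7, 10]. The method also extends to convex objectives with monotone gradients and bounded growth [2].

Costs with economies of scale are submodular and fall outside this theory. [18] reached them by running the primal-dual method on the multilinear extension, and Kevi and Nguyễn [16] added predictions to that framework. For submodular costs, both guarantees contain the factor $1/(1-\kappa)$. This factor is infinite as soon as one resource of positive cost becomes free after all the others are bought. The general guarantees that remain are the ratio $d$ of [17] and the trivial ratio $m$.

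This leaves open whether the dependence on curvature comes from the analysis or from the problem, and what is achievable without it. We show that the dependence is inherent. We also show that submodularity alone yields a quadratic improvement over the trivial ratio, up to a logarithmic factor, and no more. The improvement needs randomization even for fractional solutions. This cannot happen for a convex objective, where one may replace a random solution by its mean.

### 1.1 Model

We use the covering model of [16, 18]. There is a set $\mathcal E$ of $n$ resources and a monotone submodular function $f:2^{\mathcal E}\to\mathbb R_+$ with $f(\emptyset)=0$. At most $m$ constraints $\sum_e a^t_ex_e\ge1$ arrive one at a time. Each has non-negative coefficients, at most $d\ge2$ of them non-zero, and is satisfied by the all-ones vector. A *set-cover constraint* has coefficients in $\{0,1\}$, and we identify it with its support $C_t$.

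An algorithm keeps a vector $x\in[0,1]^{\mathcal E}$ that starts at $0$, never decreases, and satisfies the revealed constraints. It pays $F(x)$, where $F$ is the multilinear extension of $f$. The algorithm is *integral* if $x$ is always the indicator of a set $S$, in which case it pays $f(S)$. The benchmark $\mathrm{OPT}$ is the least cost of a set that satisfies all constraints.

A randomized algorithm is *$c$-competitive* if $\mathbb E[F(x)]\le c\cdot\mathrm{OPT}$ for every sequence fixed in advance. Algorithms know $f$, $m$ and $d$, and their running time is unrestricted. Our lower bounds apply to fractional algorithms, and hence to integral ones. We write $\log$ for $\log_2$ and read $1/(1-\kappa)$ as $\infty$ when $\kappa=1$.

### 1.2 Contribution

▶ **Theorem 1.** *Consider set-cover constraints and costs of curvature at most $\kappa\in[0,1]$. Let $\rho=\min\{m,\sqrt{m\log d},\frac{\log d}{1-\kappa}\}$.*

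*(a) There is an $O(\rho)$-competitive randomized algorithm. The ratios $m$ and $O(\sqrt{m\log d})$ are attained by integral algorithms.*

*(b) If $d\ge\min\{m^2,(1-\kappa)^{-4}\}$, there is such a cost on at most $d^2$ resources for which every randomized algorithm has ratio $\Omega(\rho)$. For $\kappa=1$, it is a matroid rank function.*

In particular, the bound $O(\frac{\log d}{1-\kappa})$ is optimal whenever $d\ge(1-\kappa)^{-4}$ and $m\ge(1-\kappa)^{-2}\log d$.

**Example.** Take $d=m^2$ and no assumption on curvature. Linear costs admit the fractional ratio $O(\log m)$. For submodular costs, the optimal randomized ratio is $\Theta(\sqrt{m\log m})$, while the optimal deterministic ratio is $\Theta(m)$ (Proposition 8).

With general coefficients, the square-root improvement disappears.

▶ **Theorem 2.** *Consider general covering constraints and costs of curvature at most $\kappa$. If $d\ge\min\{m,\frac1{1-\kappa}\}^5$, the optimal randomized ratio is $\Theta(\min\{m,\frac{\log d}{1-\kappa}\})$.*

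The guarantees of [16, 18] do not depend on $m$. Our last theorem finds the best such guarantee in terms of $n$ alone.

▶ **Theorem 3.** *For general covering constraints, with no bound on their number, the optimal randomized ratio is $\Omega(\sqrt n/\log^3n)$ and $O(\sqrt{n\log n})$. The lower bound holds even if the resources are partitioned into weighted classes and $f(S)$ is the total weight of the classes that $S$ meets.*

**Techniques.** Our algorithm guesses only the few moments at which the optimal solution has a large marginal cost, and it is greedy at all other times. There are few enough guesses that a random surviving one rarely has to be replaced.

The lower bounds of Theorems 1 and 2 use a matroid of the kind constructed in [4], which contains exponentially many nearly disjoint sets of low rank. The algorithm's purchases can overlap substantially with only a short list of these sets, and the next constraints are likely to avoid that list. For Theorem 3, we reveal a hidden string on many time scales at once. However widely the algorithm spreads its fractional mass, some scale forces it to keep opening new classes.

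### 1.3 Applications

**Routing.** If each of $m$ requests has at most $d$ candidate paths, and the cost is monotone submodular in the set of arcs used, we obtain the randomized ratio $O(\sqrt{m\log d})$.

**One prediction.** For set-cover constraints and $\eta\in(0,1]$, we obtain a randomized $(1+\eta)$-consistent and $O(\sqrt{m\log d}/\eta)$-robust algorithm without any assumption on curvature.

**Multiple predictions.** Suppose that each set-cover constraint comes with $p$ suggested resources. For linear costs, the fractional ratio against the best combination of suggestions is $\Theta(\log p)$ [1]. For submodular costs and $m^2\le p\le2^m$, the randomized ratio is $\Theta(\sqrt{m\log p})$.

### 1.4 Related work

The closest lower bound is due to [11], who prove $\exp(\Omega(\sqrt{\log n}))$ for randomized online submodular-cost covering in the framework of [17]. They hide a low-degree polynomial and use list recovery to show that old purchases are useless in a new round. Section 4 shares this short-list principle. We apply it to the expander matroids that [4] built for learning lower bounds, and we obtain polynomial bounds with polynomially many constraints.

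For linear costs, [8] prove an $\Omega(\sqrt n)$ lower bound for randomized integral set cover. That bound concerns rounding: the fractional ratio is logarithmic, and the integral ratio is polylogarithmic for polynomially many constraints.

On the positive side, [14] give integral algorithms for classes of convex objectives and norms. [15] obtain the ratio $O(\log d)$ when a fractional solution pays the *Lovász* extension of $f$. Theorem 1 shows that this has no analogue for the multilinear extension or for integral solutions.

Offline, [12, 13] prove lower bounds against polynomially many value queries. Our lower bounds allow full knowledge of $f$. By [12], polynomially many queries cannot beat $m/\operatorname{polylog}m$ even offline, so Theorem 1(a) cannot be made efficient in the value oracle model.

## 2 Preliminaries

**Submodular functions.** Write $f(e\mid S)=f(S\cup\{e\})-f(S)$ and $f(e)=f(\{e\})$. The *curvature* of $f$ is $1-\min_{e:f(e)>0}f(e\mid\mathcal E\setminus\{e\})/f(e)$. A submodular function with $f(\emptyset)=0$ and all marginals in $\{0,1\}$ is the rank function of a matroid.

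**Multilinear extension.** Give each resource an independent uniform threshold $\theta_e\in(0,1]$, and let $X(x)=\{e:x_e\ge\theta_e\}$. Then $F(x)=\mathbb E[f(X(x))]$, and $X(x)$ grows with $x$. Write $x(C)=\sum_{e\in C}x_e$. For integers $k\ge1$ and $j\ge 0$, we have $\min\{k,j\}\ge k(1-(1-1/k)^j)$. Therefore
$$\mathbb E\big[\min\{k,|X(x)\cap C|\}\big]\ \ge\ k\Big(1-\prod_{e\in C}\big(1-\tfrac{x_e}k\big)\Big)\ \ge\ \tfrac12\min\{k,x(C)\}.\tag{1}$$

**Known upper bounds.** We use three deterministic algorithms.

- **(U1)** Buying a cheapest set for each constraint separately is integral and $m$-competitive, by subadditivity.
- **(U2)** There is an integral $d$-competitive algorithm. This is the greedy algorithm of [17], run on the Lovász extension with constraints that count only resources at value at least $1$.
- **(U3)** There is a fractional $O(\frac{\log d}{1-\kappa})$-competitive algorithm [18]. Appendix A recalls a proof.

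**Expanding maps.** Both lower-bound constructions use the following standard form of random lossless expanders.

▶ **Lemma 4.** *Let $V$ be a finite set. Let $K,\lambda,D,\tau$ be positive integers with $\lambda\le K$ and $|V|\,(\frac{\mathrm eK\tau}{\lambda D})^\lambda\le\frac12$. Then there are maps $\varphi_1,\dots,\varphi_K:V\to[D]$ such that*
$$\sum_{a=1}^K|\varphi_a(J)|\ge(K-\lambda)|J|\qquad\text{for all }J\subseteq V\text{ with }|J|\le\tau.$$

**Proof.** Draw all values independently and uniformly. Fix $J$ of size $j$ and reveal its $Kj$ values in turn. Given the past, a value repeats an earlier value of the same map with probability at most $\tau/D$. So $\lambda j$ or more repeats occur with probability at most
$$\binom{Kj}{\lambda j}\Big(\frac\tau D\Big)^{\lambda j}\le\Big(\frac{\mathrm eK\tau}{\lambda D}\Big)^{\lambda j}.$$
There are at most $|V|^j$ sets of size $j$. The total failure probability is thus at most $\sum_{j=1}^{\tau}2^{-j}<1$. ◀

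## 3 An Algorithm for Set-Cover Constraints

**Formulation.** List each $C_t$ as a sequence of length $d$, with repetitions if needed. Fix an integer $k\ge1$. A *plan* is a partial map $\pi:[m]\to[d]$ defined at no more than $k$ times. There are $N\le(md+1)^k$ plans. The *core* of $\pi$ at time $t$ is
$$K^t_\pi=\{\text{the }\pi(t')\text{-th resource of }C_{t'}\ :\ t'\le t,\ \pi(t')\text{ is defined}\}.$$
Given a budget $B$, the plan is *alive* at time $t$ if, for every $t'\le t$,
$$f(K_\pi^{t'})\le B\qquad\text{and}\qquad\min_{e\in C_{t'}}f(e\mid K_\pi^{t'})\le B/k.$$

The ingredients have precedents. Small sets that make marginals small appear in [9]. Experts indexed by a few exceptional times appear in [5]. Following a random survivor is the classical strategy for uniform task systems [6].

**Algorithm 1** Online set cover with a submodular cost.

1. Set $B\leftarrow0$ and order the plans uniformly at random.
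2. When $C_t$ arrives:
   1. While no plan is alive at time $t$ for budget $B$, set $B\leftarrow\max\{2B,\min_{e\in C_t}f(e)\}$.
   2. Let $\pi$ be the first alive plan in the random order.
   3. Buy $K^t_\pi$ and a resource $e_t\in C_t$ with $f(e_t\mid K^t_\pi)\le B/k$.

▶ **Lemma 5.** *If $B\ge\mathrm{OPT}$, some plan is alive at all times.*

**Proof.** Let $S$ be optimal and choose $o_t\in S\cap C_t$. Scan the constraints in order, and add $o_t$ to the core exactly when its marginal with respect to the current core exceeds $B/k$. The core stays inside $S$, so it costs at most $B$. Each addition raises its cost by more than $B/k$, so there are at most $k$ additions. After step $t$, the marginal of $o_t$ is at most $B/k$. ◀

▶ **Lemma 6.** *For each budget $B$, the resources bought under $B$ have expected cost at most $B(1+\ln N+m/k)$.*

**Proof.** The budgets and the sets of alive plans depend only on the input. Number the plans by decreasing lifetime under $B$, so that the alive plans always form an initial segment. Plan number $j$ is used only if it precedes plans $1,\dots,j-1$ in the random order, which has probability $1/j$. The expected number of plans used is therefore at most $1+\ln N$.

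Let $U$ be the union of the cores bought under $B$. The cores of one plan are nested, so $f(U)$ is at most $B$ times the number of plans used. Each $e_t$ bought under $B$ satisfies $f(e_t\mid U)\le B/k$ by submodularity. Together these resources add at most $mB/k$. ◀

**Proof of Theorem 1(a).** The budget stays at $0$ as long as every constraint contains a resource of cost $0$. At the first constraint without one, it becomes positive. By Lemma 5, it is raised only from values below $\mathrm{OPT}$, so it never exceeds $2\,\mathrm{OPT}$. Each raise at least doubles it, so the budgets sum to at most $4\,\mathrm{OPT}$.

Let $\Lambda=\ln(md+1)$ and $k=\lceil\sqrt{m/\Lambda}\rceil$. By Lemma 6 and subadditivity, the ratio of Algorithm 1 is at most
$$4\big(1+\Lambda+2\sqrt{m\Lambda}\big).$$
This is $O(\sqrt{m\log d})$ when $d>\sqrt m$ and $m>\log d$. If $d\le\sqrt m$ we use (U2), and if $m\le\log d$ we use (U1). The other two terms of $\rho$ come from (U1) and (U3). ◀

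Both submodularity and randomization are needed.

▶ **Remark 7.** Let the resources be the nodes of a complete binary tree of depth $m$, and let $f(S)$ be the size of the largest antichain in $S$. This cost is monotone and subadditive. Walk down the tree at random, and before each step request one of the two children of the current node. The path costs $1$. The children not visited form an antichain of expected $x$-mass at least $m/2$. So the ratio is at least $m/2$, although $d=2$.

▶ **Proposition 8.** *With set-cover constraints and partition matroid rank functions, every deterministic fractional algorithm has ratio at least $\frac14\min\{m,d\}$.*

The proof is in Appendix A.

### 3.1 Applications

**Routing.** Make each candidate path a resource, and charge a set of paths the cost of the union of their arcs. This function is monotone submodular. The integral algorithms of Theorem 1(a) evaluate it only on paths already revealed, so they apply.

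**One prediction.** Let $P_t$ be the growing predicted solution, and let $S_t$ be the solution of a simulated integral algorithm from Theorem 1(a). At time $t$, buy $P_t$ if it is feasible and $f(P_t)\le f(S_t)/\eta$. Otherwise buy $S_t$. The output is the union of the last purchase of each kind. It costs at most $(1+1/\eta)f(S_m)$, and at most $(1+\eta)f(P_m)$ if the prediction is always feasible.

**Multiple predictions.** The benchmark is the cheapest set that contains a suggestion for every constraint. Replacing each constraint by its list of suggestions gives the upper bound. For the lower bound, apply Theorem 1(b) with $d=p$ and let the predictors list the whole constraint.

## 4 Lower Bounds from Matroids

▶ **Proposition 9.** *Let $W,\ell,\lambda,D$ be positive integers, let $k=2\lambda$ and $q=4W\ell$, and assume that*
$$(q2^\ell)^W\Big(\frac{8\mathrm eW^2\ell}{D}\Big)^\lambda\le\frac12.\tag{2}$$
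*There are a matroid rank function $f$ on $Wkq2^\ell D$ resources and a random sequence of $W\ell k$ set-cover constraints of size at most $2^\ell D$ such that:*

1. *the sequence is always satisfied by a set $A$ with $f(A)\le k$ and $|A|=Wk$;*
2. *every online algorithm has $\mathbb E[F(x)]\ge W\ell k/32$.*

*Both statements also hold for a random sequence of $W\ell$ general constraints of sparsity at most $k2^\ell D$.*

### 4.1 The matroid

A *hypothesis* is a sequence $h=(\sigma_r,\beta_r)_{r\in[W]}$ with $\sigma_r\in[q]$ and $\beta_r\in\{0,1\}^\ell$. Let $s=Wk$. By (2), Lemma 4 applies to the set of hypotheses with $K=s$ and $\tau=q$. We index the resulting maps as $\varphi_{r,i}$ for $r\in[W]$ and $i\in[k]$. Define
$$\mathcal E=[W]\times[k]\times[q]\times\{0,1\}^\ell\times[D],\qquad A_h=\{(r,i,\sigma_r,\beta_r,\varphi_{r,i}(h)):r\in[W],\,i\in[k]\}.$$
The first coordinate of a resource is its *round*. For a set $J$ of hypotheses, let $A(J)=\bigcup_{h\in J}A_h$. Lemma 4 gives
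$$|A(J)|\ge(s-\lambda)|J|\qquad\text{if }|J|\le q.\tag{3}$$

The following is a rank-function form of the construction of [4]:
$$g(X,J)=|X\cup A(J)|-(s-k)|J|,\qquad f(X)=\min\Big\{\frac{\lambda q}2,\ \min_{|J|\le q/2}g(X,J)\Big\}.$$
Note that $\lambda q/2=W\ell k$. Since $k=2\lambda$, inequality (3) implies
$$g(X,J)\ge|X\setminus A(J)|+\lambda|J|\qquad\text{if }|J|\le q.\tag{4}$$

▶ **Lemma 10.** *The function $f$ is a matroid rank function, and $f(A_h)\le k$ for every $h$.*

**Proof.** By (4), $f\ge0$, and the choice $J=\emptyset$ gives $f(\emptyset)=0$. Each $g(\cdot,J)$ is integer-valued with marginals in $\{0,1\}$, so the same holds for $f$. Also $f(A_h)\le g(A_h,\{h\})=k$.

It remains to show that $f(X)+f(X')\ge f(X\cup X')+f(X\cap X')$. If $f(X)$ or $f(X')$ equals $\lambda q/2$, this follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. Counting elements gives
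$$g(X,J)+g(X',J')\ge g(X\cup X',J\cup J')+g(X\cap X',J\cap J').$$
The last term is at least $f(X\cap X')$. If $|J\cup J'|\le q/2$, the preceding term is at least $f(X\cup X')$ by definition. Otherwise $q/2<|J\cup J'|\le q$, and by (4) that term exceeds $\lambda q/2\ge f(X\cup X')$. ◀

### 4.2 The input and its analysis

**Input.** Draw $h^*=(\sigma^*_r,\beta^*_r)_{r}$ uniformly. Round $r=1,\dots,W$ consists of steps $j=1,\dots,\ell$. Step $(r,j)$ presents, for each $i\in[k]$, the constraint
$$C_{r,j,i}=\{(r,i,\sigma^*_r,\beta,v):\ \beta\text{ agrees with }\beta_r^*\text{ on the first }j-1\text{ bits},\ v\in[D]\}.$$
Let $C_{r,j}$ be the union of these $k$ disjoint sets. In the version with general constraints, the step presents only the inequality $x(C_{r,j})/k\ge1$.

In both versions, $A_{h^*}$ is feasible, which proves statement 1. Our analysis uses only that $x(C_{r,j})\ge k$ after step $(r,j)$. By averaging over its coins, we may assume that the algorithm is deterministic.

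**Wasted resources.** Draw the thresholds of Section 2 independently of $h^*$. The algorithm does not see them. Just after step $(r,j)$, let $Q_{r,j}$ consist of the first $k$ resources of $X(x)\cap C_{r,j}$ in a fixed order, or all of them if there are fewer. Let $Y_{r,j}$ contain the resources of $Q_{r,j}$ whose string $\beta$ differs from $\beta_r^*$ in bit $j$.

For a resource in $Y_{r,j}$, the first disagreement with $\beta^*_r$ is at bit $j$. So these sets are disjoint. Put $Y_r=\bigcup_jY_{r,j}$. Then $|Y_r|\le\ell k$, and $Y_r$ is contained in the final set $X(x)$.

Call a hypothesis $h$ *exposed* in round $r$ if $A_h$ contains at least $k$ resources of $Y_{<r}=Y_1\cup\dots\cup Y_{r-1}$. Call round $r$ *fresh* if no exposed hypothesis has $\sigma_r=\sigma_r^*$. Let $Z$ be the union of the sets $Y_r$ over the fresh rounds.

▶ **Lemma 11.** $\mathbb E|Z|\ge W\ell k/8$.

**Proof.** At most $q/2$ hypotheses are exposed in round $r$. Otherwise, let $J$ consist of $q/2+1\le q$ of them. Each has at most $s-k$ resources outside $Y_{<r}$, so (3) gives
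$$(s-\lambda)|J|\le|A(J)|\le|Y_{<r}|+(s-k)|J|.$$
Thus $\lambda|J|\le|Y_{<r}|\le\lambda q/2$, a contradiction. The symbol $\sigma_r^*$ is uniform in $[q]$ and independent of $Y_{<r}$. Hence round $r$ is fresh with probability at least $1/2$.

Now condition on the part of $h^*$ before round $r$, on $\sigma^*_r$, and on the thresholds of the resources of earlier rounds. These data determine whether round $r$ is fresh. Given also the first $j-1$ bits of $\beta^*_r$, the vector $x$ after step $(r,j)$ is fixed, while the thresholds of round $r$ are still independent and uniform. By (1), the expected size of $Q_{r,j}$ is at least $k/2$.

Bit $j$ of $\beta_r^*$ is uniform and independent of $Q_{r,j}$, so the expected size of $Y_{r,j}$ is at least $k/4$. Each round therefore contributes at least $\frac12\cdot\frac{\ell k}4$ to $\mathbb E|Z|$. ◀

▶ **Lemma 12.** *We always have $f(Z)\ge|Z|/4$.*

**Proof.** Suppose that $A_h$ meets $Z$, and let $r$ be the last fresh round in which it meets $Y_r$. Then $h$ has $\sigma_r=\sigma_r^*$, so $h$ is not exposed in round $r$. Hence $A_h$ has fewer than $k$ resources in $Y_{<r}$. It has only $k$ resources of round $r$, so $|A_h\cap Z|\le2k=4\lambda$.

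For $|J|\le q/2$, inequality (4) now gives
$$g(Z,J)\ge|Z\setminus A(J)|+\tfrac14|Z\cap A(J)|\ge|Z|/4.$$
Finally, $\lambda q/2\ge|Z|$. ◀

Since $Z\subseteq X(x)$, we obtain $\mathbb E[F(x)]\ge\mathbb E[f(Z)]\ge W\ell k/32$. This proves Proposition 9.

### 4.3 Choice of parameters

**Proof of Theorems 1(b) and 2.** The upper bound in Theorem 2 follows from (U1) and (U3). In either theorem, let $\rho$ denote the minimum in the statement. We may assume that $m\ge2$ and that $d$ exceeds a large absolute constant, since otherwise the assumptions force $\rho=O(1)$. Set
$$\ell=\min\Big\{\Big\lfloor\frac{\log d}{16}\Big\rfloor,\Big\lfloor\frac m2\Big\rfloor\Big\},\qquad W=\lambda=\max\Big\{1,\Big\lfloor\frac\rho{\log d}\Big\rfloor\Big\},\qquad D=200\,W^3\ell^22^\ell.$$
The left side of (2) equals $(32\mathrm e/200)^W\le1/2$.

We have $W\ell=\Omega(\rho)$. Indeed, if $m\ge\log d$, then $\rho\ge\log d$ and $\ell=\Omega(\log d)$. If $m<\log d$, then $\ell=\Omega(m)$.

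*Size for Theorem 1(b).* The assumption on $d$ gives $W\le d^{1/4}$. Either $W=1$ or $W^2\le m/\log d$, so there are $2W^2\ell\le m$ constraints. Their size is at most $200W^3\ell^24^\ell\le200\ell^2d^{7/8}\le d$. The number of resources is $1600W^6\ell^34^\ell\le d^2$.

*Size for Theorem 2.* Here $W\le d^{1/5}$. Either $W=1$ or $W\le m/\log d$, so there are $W\ell\le m$ constraints. Their sparsity is at most $400W^4\ell^24^\ell\le400\ell^2d^{37/40}\le d$.

*Curvature.* Use the cost $f'(X)=\kappa f(X)+(1-\kappa)|X|$. Its marginals lie in $[1-\kappa,1]$, so its curvature is at most $\kappa$. Since $f'\ge f$, every algorithm pays at least $W\ell k/32$ in expectation. Since $(1-\kappa)W\le1$, the optimum is at most $\kappa k+(1-\kappa)Wk\le2k$. The ratio is at least $W\ell/64=\Omega(\rho)$. ◀

A second choice of parameters gives sparser constraints and fewer resources.

▶ **Corollary 13.** *For every integer $W\ge2$, some matroid rank function forces randomized ratio at least $W/32$ with set-cover constraints, where $d=88W^2$, $m=O(W^2\log W)$ and $n=O(W^5\log W)$.*

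**Proof.** Apply Proposition 9 with $\ell=1$, $D=44W^2$ and $\lambda=\lceil W\log(8W)\rceil+1$. ◀

So $\sqrt m$ is optimal up to logarithmic factors already for $d=m$. Moreover, $O(n)$ set-cover constraints suffice to force ratio $\Omega((n/\log n)^{1/5})$.

## 5 A Lower Bound in the Number of Resources

We prove the lower bound of Theorem 3. The upper bound is routine and appears in Appendix A.

### 5.1 Construction

**The tree.** Let $R=2^I$ with $I\ge1$, and let $L_i=R/2^i$ for $0\le i\le I$. A *node of level $i$* assigns bits to the $2^i-1$ multiples of $L_i$ in $\{1,\dots,R-1\}$. For $i\ge1$, its parent is its restriction to the multiples of $L_{i-1}$. The root is the empty assignment, and the leaves are the strings $b\in\{0,1\}^{R-1}$.

**The cost.** There is one *part* for each level $i<I$ and each $\Delta\in\{1,2,4,\dots,L_i\}$. There are at most $2I^2$ parts.

For part $(i,\Delta)$, let $\lambda=2^{i+1}$ and $K=4\lambda$. Levels $i$ and $i+1$ each have at most $2^{\lambda-1}$ nodes, and $4\mathrm e/24<1/2$. Lemma 4 therefore gives, for $a\in[K]$, maps $\varphi_a$ from level $i$ to $[24R/\Delta]$ and maps $\psi_a$ from level $i+1$ to $[24\Delta]$ such that
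$$\sum_a|\varphi_a(U)|\ge\tfrac34K|U|\ \text{ if }|U|\le R/\Delta,\qquad\sum_a|\psi_a(H)|\ge\tfrac34K|H|\ \text{ if }|H|\le\Delta.\tag{5}$$

The part has one class for each triple in $[K]\times[24R/\Delta]\times[24\Delta]$. Each class consists of $L_i$ resources and has weight $1/K$. A part thus has $4608R^2$ resources, and $n=O(R^2I^2)$. The cost $f(S)$ is the total weight of the classes that $S$ meets.

Each leaf $b$ defines a set $S_b$. Let $u$ and $w$ be the restrictions of $b$ to levels $i$ and $i+1$. In part $(i,\Delta)$, the set $S_b$ consists of all resources of the classes $(a,\varphi_a(u),\psi_a(w))$ for $a\in[K]$. Every part contributes $1$ to its cost, so $f(S_b)\le2I^2$.

**Input.** Draw a uniform leaf $b^*$. For stage $t=0,\dots,R-1$, consider the polyhedron
$$\operatorname{conv}\{\mathbf 1_{S_b}:b\text{ agrees with }b^*\text{ on positions }1,\dots,t\}+\mathbb R_+^{\mathcal E}.$$
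It is upward closed, so it is described by $x\ge0$ and finitely many covering constraints. Stage $t$ presents these constraints. The set $S_{b^*}$ satisfies all of them, so $\mathrm{OPT}\le2I^2$.

### 5.2 Analysis

Again we may fix a deterministic algorithm. After stage $t$, its solution satisfies $x\ge\sum_b\nu_t(b)\mathbf 1_{S_b}$ for a distribution $\nu_t$ on the leaves that agree with the first $t$ bits of $b^*$. Choose $\nu_t$ as a function of these bits. For a node $u$, let $\nu_t(u)$ be the mass of the leaves below it. If $u$ has level $i<I$, define
$$M_t(u)=\sum_{w\text{ child of }u}\min\{1,L_i\nu_t(w)\}\ \le\ L_i.$$

For $\Delta\in\{1,2,4,\dots,L_i\}$, call the pair $(u,\Delta)$ *active* at stage $t$ if $M_t(u)\ge\Delta$. Let $\Psi_t$ be the sum of $\Delta$ over the pairs that are active at some stage up to $t$, each counted once. Put $\Psi=\Psi_{R-1}$.

▶ **Lemma 14.** *The final solution satisfies $F(x)\ge\frac14\min\{R,\Psi\}$.*

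**Proof.** Fix a part $(i,\Delta)$. Suppose that $(u,\Delta)$ is ever active for exactly $N$ nodes $u$ of level $i$, and let $U$ consist of $\min\{N,R/\Delta\}$ of them. For a class $c$, write $\bar x(c)=\min\{1,x(c)\}$. By (1) with $k=1$, the part contributes at least $\frac1{2K}\sum_c\bar x(c)$ to $F(x)$.

Take $u\in U$ and a stage $t$ at which $(u,\Delta)$ is active. The numbers $\min\{1,L_i\nu_t(w)\}$, over the children $w$ of $u$, lie in $[0,1]$ and sum to at least $\Delta$. Scaled down to sum to $\Delta$, they form a convex combination of indicators of $\Delta$-element sets. So there is a random set $H_u$ of exactly $\Delta$ children with $\Pr[w\in H_u]\le L_i\nu_t(w)$.

For the class $c=(a,\varphi_a(u),v)$, summing over the children $w$ of $u$ gives
$$x(c)\ \ge\sum_{w:\,\psi_a(w)=v}L_i\nu_t(w)\ \ge\ \Pr[v\in\psi_a(H_u)].$$
It follows that
$$\sum_v\bar x\big(a,\varphi_a(u),v\big)\ge\mathbb E|\psi_a(H_u)|.\tag{6}$$

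For each $a$, keep one node $u\in U$ for each value in $\varphi_a(U)$. Distinct kept pairs $(a,u)$ involve distinct classes in (6). By (5), at most $K|U|/4$ pairs are discarded, and each has right side at most $\Delta$. Also by (5), the right sides of all pairs sum to at least $\frac34K\Delta|U|$. Hence $\sum_c\bar x(c)\ge\frac12K\Delta|U|$.

The part therefore contributes at least $\frac14\Delta|U|=\frac14\min\{R,\Delta N\}$. The quantities $\Delta N$ sum to $\Psi$ over all parts, which proves the lemma. ◀

▶ **Lemma 15.** *At every stage, the sum of $\Delta/L_{\mathrm{level}(u)}$ over the active pairs $(u,\Delta)$ is at least $1/4$.*

**Proof.** Call a node of level $i$ *heavy* if its mass exceeds $1/L_i$, and *light* otherwise. The root is heavy and all leaves are light. Every root-to-leaf path thus contains a light child of a heavy node, so these children have total mass at least $1$.

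Let $u$ be heavy, of level $i$. Then $M_t(u)\ge\min\{1,L_i\nu_t(u)\}=1$, so some pair $(u,\Delta)$ with $\Delta\ge M_t(u)/2$ is active. A light child $w$ has $L_i\nu_t(w)\le2$, so it contributes at least $L_i\nu_t(w)/2$ to $M_t(u)$. Hence $\Delta/L_i$ is at least a quarter of the mass of the light children of $u$. Summing over the heavy nodes completes the proof. ◀

▶ **Lemma 16.** $\mathbb E[\min\{R,\Psi\}]\ge R/9$.

**Proof.** Write $\mu=\mathbb E[\min\{R,\Psi\}]$. Call a pair *early* if it first becomes active at a stage $T$ with $\Psi_T\le R$. The values $\Delta$ of the early pairs sum to at most $\min\{R,\Psi\}$.

Whether $(u,\Delta)$ is early with first active stage $T$ depends only on the first $T$ bits of $b^*$. Condition on such bits, and let $i$ be the level of $u$. The pair can be active at stage $t$ only if $u$ agrees with $b^*$ at all multiples of $L_i$ up to $t$. Each new multiple preserves this agreement with probability $1/2$. So the expected number of active stages is at most $L_i(1+\frac12+\frac14+\cdots)=2L_i$.

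If $\Psi\le R$, every pair that is ever active is early. Summing Lemma 15 over the $R$ stages and taking expectations gives
$$\frac R4\Pr[\Psi\le R]\ \le\ \mathbb E\Big[\sum_{(u,\Delta)\text{ early}}2\Delta\Big]\ \le\ 2\mu.$$
Also $R\Pr[\Psi>R]\le\mu$. Together these yield $R\le9\mu$. ◀

**Proof of the lower bound in Theorem 3.** By Lemmas 14 and 16, $\mathbb E[F(x)]\ge R/36$. The ratio is thus at least $R/(72I^2)$. For a given large $n$, take the largest $I$ for which the construction fits, and add unused resources. Then $R=\Omega(\sqrt n/\log n)$, and the ratio is $\Omega(\sqrt n/\log^3n)$. ◀

## 6 Conclusion

We determined the randomized competitive ratio of online covering with submodular costs up to constant factors, provided that the sparsity is at least a fixed power of $m$ or of $1/(1-\kappa)$. For unboundedly many general constraints, we determined it up to logarithmic factors in terms of $n$.

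Two questions about set-cover constraints remain open. When $m$ is a large polynomial in $d$, we know only that the ratio lies between $\Omega(\sqrt d)$ and $d$. In terms of $n$, our bounds place the exponent between $1/5$ and $1/2$.

## References

1. K. Anand, R. Ge, A. Kumar, D. Panigrahi. Online algorithms with multiple predictions. *ICML*, 2022.
2. Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. *FOCS*, 2016.
3. A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. *SODA*, 2012.
4. M.-F. Balcan, N. J. A. Harvey. Submodular functions: learnability, structure, and optimization. arXiv:1008.2159. Preliminary version in *STOC*, 2011.
5. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
6. A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.
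7. N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.
8. I. Doron-Arad, J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.
9. A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. *STOC*, 2011.
10. A. Gupta, V. Nagarajan. Approximating sparse covering integer programs online. *Mathematics of Operations Research*, 39(4), 2014.
11. G. Hoppenworth, Y. Long, S. Mahabadi, J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.
12. S. Iwata, K. Nagano. Submodular function minimization under covering constraints. *FOCS*, 2009.
13. R. Iyer, S. Jegelka, J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. *NeurIPS*, 2013.
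14. T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. arXiv:2508.18383, 2025.
15. T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
16. E. Kevi, K. T. Nguyễn. Online primal-dual algorithm with predictions for non-linear covering problems. Preprint.
17. C. Koufogiannakis, N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 66(1), 2013.
18. K. T. Nguyễn. Online primal-dual algorithms with configuration linear programs. *ISAAC*, 2020.

## Appendix

### A Omitted proofs

The next lemma is the known multiplicative update on knapsack-cover inequalities [10, 18].

▶ **Lemma 17.** *For linear costs $c\ge0$ and general covering constraints, a deterministic algorithm maintains $x\in[0,1]^{\mathcal E}$ with $c\cdot x\le2\ln(1+d)\,c(S)$ for every feasible set $S$.*

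**Proof.** Set the resources of cost $0$ to $1$. While the current constraint $a\cdot x\ge1$ is violated, let $A=\{e:x_e=1\}$ and $b_e=\min\{1,a_e/(1-a(A))\}$. Raise each $x_e$ with $e\notin A$ and $a_e>0$ at rate $(b_ex_e+1/d)/c_e$.

The violation implies $\sum_{e\notin A}b_ex_e<1$, so the cost grows at rate at most $2$. Feasibility of $S$ implies $\sum_{e\in S\setminus A}b_e\ge1$, so $\sum_{e\in S}c_e\ln(1+dx_e)$ grows at rate at least $1$. This sum never exceeds $c(S)\ln(1+d)$. ◀

**Proof of (U3).** Apply Lemma 17 with $c_e=f(e)$. Subadditivity gives $F(x)\le c\cdot x$, and the definition of curvature gives $(1-\kappa)c(S)\le f(S)$. ◀

**Proof of the upper bound in Theorem 3.** We use greedy bundling, as in [3]. Let $B$ be the least integer power of two that is at least the current optimum, or $0$ if that optimum is $0$. Let $z=\sqrt{n/\ln(1+n)}$.

For each new value of $B$, start with $U=\emptyset$. As long as some set of cost at most $B$ has at least $z$ resources outside $U$, add it to $U$. At the end, $f(U)\le Bn/z$. Run Lemma 17 on all constraints revealed until $B$ next changes, with $c_e=0$ on $U$ and $c_e=f(e)$ elsewhere.

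An optimal set for these constraints has fewer than $z$ resources outside $U$, each of cost at most $B$. The run therefore has multilinear cost at most $Bn/z+2zB\ln(1+n)=O(B\sqrt{n\log n})$.

Output the coordinatewise maximum of the runs. The threshold representation gives $F(x\vee y)\le F(x)+F(y)$, and the budgets sum to at most $4\,\mathrm{OPT}$. ◀

**Proof of Proposition 8.** Let $r=\min\{m,d\}$ and $\mathcal E=[r]\times[r]$. Let $f(S)$ count the distinct second coordinates in $S$, and write $y_j=\sum_tx_{t,j}$. By (1), $F(x)\ge\frac12\sum_j\min\{1,y_j\}$.

At time $t\le r$, present $C_t=\{(t,j):y_j<1\}$, and stop if this set is empty. Since the algorithm is deterministic, this sequence can be fixed in advance. A second coordinate that occurs in the last constraint occurs in all of them, so $\mathrm{OPT}=1$.

If the sequence stops early, then $F(x)\ge r/2$. Otherwise, let $z_j$ be the sum, over the times $t$ with $(t,j)\in C_t$, of the value of $x_{t,j}$ just after time $t$. Then $\sum_jz_j\ge r$ and $z_j\le y_j$. Moreover $z_j<2$, because all its terms but the last sum to less than $1$. Hence $\min\{1,y_j\}\ge z_j/2$, and $F(x)\ge r/4$. ◀
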